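\documentclass[11pt,letterpaper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\FB}{\mathsf{FB}}
\newcommand{\RO}{\mathsf{RandOff}}
\newcommand{\SP}{\mathsf{SellerP}}
\newcommand{\BP}{\mathsf{BuyerP}}
\newcommand{\Lad}{\mathsf{Ladder}}
\newcommand{\SL}{\mathsf{SLadder}}
\newcommand{\BL}{\mathsf{BLadder}}
\newcommand{\SW}{\mathsf{SWin}}
\newcommand{\BW}{\mathsf{BWin}}
\allowdisplaybreaks

\title{Better Approximation to First-Best Gains-from-Trade\\ with a Random Price Ladder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
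\maketitle

\begin{abstract}
We consider bilateral trade between a seller and a buyer with independent private types. In the random-offerer mechanism, a fair coin selects one of them to make a take-it-or-leave-it offer. Fei proved that this obtains a $1/3.15$ fraction of the first-best gains-from-trade, and Bei, Wu and Zhou raised the fraction to $1/e\approx0.368$. We show that a single offer obtains a $0.41$ fraction, for all distributions with finite means, if it must be chosen from a random list of quantiles of the responder's distribution. Some change to the mechanism is necessary: with unrestricted offers, there are instances on which neither offerer obtains a $0.408$ fraction. We also prove that the worst-case ratio of the unmodified random-offerer mechanism is exactly $1-1/e$ when both distributions satisfy the monotone hazard rate condition.
\end{abstract}

\section{Introduction}

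A take-it-or-leave-it offer is one of the simplest ways for two privately informed parties to trade. This paper asks how much of the available surplus one such offer can guarantee.

\subsection{Model}
A buyer has value $v$ for an item, with CDF $F$, and its seller has cost $c$, with CDF $G$. Throughout, $v$ and $c$ are independent and have finite first moments. The \emph{gains-from-trade} of a mechanism is the expectation of $v-c$ times the indicator of trade. Our benchmark is the \emph{first-best}
\[
\FB=\E[(v-c)^+]=\int_{\mathbb R}G(t)(1-F(t))\d t .
\]
In general it is out of reach for mechanisms that are Bayesian incentive compatible (BIC), individually rational (IR) and budget balanced \cite{MS}. The most that such mechanisms achieve is called the \emph{second-best}. Three standard simple mechanisms are the following.
\begin{itemize}
\item Seller-pricing. The seller names a price that maximizes her expected profit, and the buyer accepts or declines. Its gains-from-trade is $\SP$.
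\item Buyer-pricing. The roles are exchanged. Its gains-from-trade is $\BP$.
\item The random-offerer mechanism \cite{BCWZ}. A fair coin chooses between these two, giving $\RO=\frac12(\SP+\BP)$.
\end{itemize}

Our mechanism limits the prices that the offerer may name. For $x,y\in(0,1)$ define the quantile functions
\[
V(y)=\sup\{t:\Pr[v\ge t]\ge y\},\qquad C(x)=\inf\{t:G(t)\ge x\}.
\]

\begin{definition}[The ladder mechanism]
Draw $U_1,U_2,\dots$ independently and uniformly from $(0,1)$, and announce the \emph{rungs} $Y_k=(U_1\cdots U_k)^{1/5}$. A fair coin selects the offerer. A selected seller may offer one of the prices $V(Y_k)$, and a selected buyer may offer one of the prices $C(Y_k)$. The offerer picks a rung of maximum expected profit, or abstains if none is profitable. The responder accepts or declines. If the responder's distribution has an atom at the offered price, indifferent responders are rationed so that the probability of trade is exactly $Y_k$. We write $\Lad$ for the resulting gains-from-trade.
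\end{definition}

The offerer best-responds to a fixed menu, and the responder faces a price that he or she cannot influence. So, like the random-offerer mechanism, the ladder mechanism is BIC, ex-post IR and exactly budget balanced in every outcome, and the responder has a dominant strategy. Unlike that mechanism, it requires the designer to know the responder's distribution.

\begin{remark}\label{rem:sym}
Replacing $(v,c)$ by $(-c,-v)$ preserves $\FB$ and exchanges the two traders in all of these mechanisms. Each statement about one side therefore has a mirror image for the other.
\end{remark}

\subsection{Our Results}
We address two problems.

\begin{problem}\label{prob:one}
What fraction of $\FB$ can be guaranteed with a single take-it-or-leave-it offer?
\end{problem}

\begin{problem}\label{prob:mhr}
What is the worst case of $\RO/\FB$ when both traders satisfy the monotone hazard rate (MHR) condition?
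\end{problem}

The first constant for Problem~\ref{prob:one} is due to Deng, Mao, Sivan and Wang \cite{DMSW}, who showed $\FB\le8.23\cdot\RO$. Fei \cite{Fei} lowered the factor to $3.15$, Jo \cite{Jo} to $\pi$, and Bei, Wu and Zhou \cite{BWZ} to $e$. These proofs count only the offerer's profit. A random ladder lets us count part of the responder's surplus as well, and in Section~\ref{sec:main} we obtain a factor below $2.44$.

\begin{theorem}\label{thm:main}
For independent $v$ and $c$ with finite first moments, and however the offerer breaks ties among optimal rungs,
\[
\Lad\ge0.41\cdot\FB .
\]
\end{theorem}

On the negative side, a sequence of examples \cite{BDK,CGLM,Jo,SC} has shown that $\inf\RO/\FB<0.437$. In Section~\ref{sec:hard} we adapt the last of them, by Shang and Chen \cite{SC}, to show that Theorem~\ref{thm:main} fails without the ladder. It fails even if the designer picks the better offerer after seeing $F$ and $G$.

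\begin{proposition}\label{prop:hard}
$\displaystyle\inf_{F,G}\frac{\max\{\SP,\BP\}}{\FB}\le\frac{1+\ln2}{6\ln2}<0.408$.
\end{proposition}

For Problem~\ref{prob:mhr}, Fei \cite{Fei} placed the answer between $1/(e-1)\approx0.582$ and $1-1/e\approx0.632$. Section~\ref{sec:mhr} closes this gap.

\begin{theorem}\label{thm:mhr}
Let $F$ and $G$ be distributions on $[0,1]$ with continuous positive densities $f$ and $g$. If $f/(1-F)$ is nondecreasing and $g/G$ is nonincreasing, then $\RO\ge(1-1/e)\cdot\FB$. The constant is optimal for this class.
\end{theorem}

\subsection{More Related Work}
Liu, Qin, Ren and Wang \cite{LQRW} proved that the second-best is always at least $\FB/2$, and that this is tight. Their result concerns general BIC mechanisms with interim IR. Theorem~\ref{thm:main} does not reach $1/2$, and we do not know whether a single offer can.

Restrictions on offers were studied for the welfare objective by Dobzinski and Shaulker \cite{DS} and by Bellam \cite{Bel}, who impose a reserve on the buyer's offer. Bellam also shows that buyer-pricing with a reserve has no constant guarantee for gains-from-trade, and treats arbitrary price menus when one side has two types. In the work of Deng et al.\ \cite{DMSWW} the offer is random for a different reason: the offerer knows the other side only through samples.

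\section{Bounding the Ratio of the Ladder Mechanism}\label{sec:main}

We first bound $\FB$ by two benchmarks, one for each trader. We then show that every type of offerer generates at least $0.82$ times the benchmark of that type.

\subsection{Notation}
\begin{enumerate}
\item Let $\SL(c)$ be the expected gains-from-trade when a seller with cost $c$ is the offerer, averaged over the ladder and the buyer. Define $\BL(v)$ likewise. Then $\Lad=\frac12\E[\SL(c)]+\frac12\E[\BL(v)]$.
\item The \emph{window benchmarks} measure the surplus in a range of quantiles $[Q/2,Q]$:
\begin{align*}
\SW(c)&=\sup_{0\le Q\le 1-F(c)}2\int_{Q/2}^{Q}(V(y)-c)\d y,\\
\BW(v)&=\sup_{0\le Q\le G(v^-)}2\int_{Q/2}^{Q}(v-C(x))\d x .
\end{align*}
\end{enumerate}

\subsection{Proof of Main Theorem}

\begin{lemma}\label{lem:split}
$\FB\le\E[\SW(c)]+\E[\BW(v)]$.
\end{lemma}
\begin{proof}
The first-best is the integral of $V(y)-C(x)$ over $\Omega=\{(x,y)\in(0,1)^2:V(y)>C(x)\}$. Split the integrand into two integrable parts:
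\[
V(y)-C(x)=\Big[V(y)-\tfrac12V(\tfrac y2)-\tfrac12C(\tfrac x2)\Big]+\Big[\tfrac12V(\tfrac y2)+\tfrac12C(\tfrac x2)-C(x)\Big].
\]
For fixed $x$, the section of $\Omega$ is an interval from $0$ to $Q=1-F(C(x))\le1-F(C(x/2))$. The first bracket integrates over this section to
\[
\int_{Q/2}^{Q}\big(V(y)-C(\tfrac x2)\big)\d y\le\tfrac12\SW\big(C(\tfrac x2)\big).
\]
Integrating over $x$ gives at most $\int_0^{1/2}\SW(C(x))\d x\le\E[\SW(c)]$. The second bracket is the mirror image of the first.
\end{proof}

\begin{remark}
Rescaling quantiles is the central tool of \cite{DMSW,Fei,HW}, and rescaling both coordinates of $\Omega$ at once is an idea of \cite{BLWZ,BWZ}. Lemma~\ref{lem:split} is a two-sided variant of the identity in \cite[Lemma 2.2]{Fei}. A window benchmark is at most $2\ln2$ times the offerer's unrestricted profit, so the lemma already implies $\FB\le4\ln2\cdot\RO<2.78\cdot\RO$. Our improvement comes from Lemma~\ref{lem:ladder} below.
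\end{remark}

Now fix a cost $c$ with $F(c)<1$; otherwise $\SW(c)=0$. We use the coordinate $r=\ln y$, in which the rungs form a Poisson process of rate $5$. On $D=(-\infty,\ln(1-F(c)))$ put
\[
P(r)=e^r\big(V(e^r)-c\big)>0,\qquad W(r)=\int_{-\infty}^rP(r')\d r' .
\]
These are the seller's profit and the gains-from-trade when she uses a rung at $r$. Since $P\le W\le\E[(v-c)^+]$, the function $P$ is bounded and tends to $0$ at $-\infty$. Choose the unit of money so that $\sup P=1$.

We split Lebesgue measure according to whether the profit is setting a new record. Let $M(r)=\sup_{r'\le r}P(r')$. As $V$ is nonincreasing, $P(r+\delta)\le e^\delta P(r)$ for $\delta\ge0$. Hence $\ln M$ is nondecreasing and $1$-Lipschitz, and its right derivative vanishes wherever $P<M$. So
\[
\d\alpha=\d\ln M,\qquad \d\eta=\d r-\d\alpha
\]
are nonnegative atomless measures on $D$, and $P=M$ holds $\alpha$-almost everywhere. In particular,
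\begin{equation}\label{eq:alpha}
P\d\alpha=\d M,\qquad \alpha\{P>t\}=\alpha\{P\ge t\}=\ln(1/t)\quad(0<t\le1).
\end{equation}

Write $r'\succ r$ if $P(r')>P(r)$, or if $P(r')=P(r)$ and $r'<r$. Let
\[
z(r)=\eta\{r':r'\succ r\},
\]
which is finite because the sets $\{P\ge t\}$ are bounded. By the probability integral transform, $z$ carries $\eta$ to Lebesgue measure on $(0,\eta(D))$. It also carries the restriction of $\eta$ to $\{P>t\}$ to Lebesgue measure on $(0,\eta\{P>t\})$.

\begin{lemma}\label{lem:ladder}
$\displaystyle\SL(c)\ge\frac56+\int_D5P^5e^{-5z}\Big(1-\big(\tfrac56-z\big)P\Big)\d\eta$.
\end{lemma}
\begin{proof}
Almost surely $D$ contains a rung that is best under $\succ$; call it $r^*$. It is the leftmost optimal rung and $W$ is increasing on $D$, so $\SL(c)\ge\E[W(r^*)]$ under any tie-breaking.

By \eqref{eq:alpha}, the set $\{r':r'\succ r\}$ has length $\ln(1/P(r))+z(r)$. A rung at $r$ is best exactly when this set contains no rung. By the Mecke formula for Poisson processes, $r^*$ therefore has density
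\[
\rho(r)=5P(r)^5e^{-5z(r)} .
\]
Note that $r'\succ r$ implies both $\rho(r')\ge\rho(r)$ and $P(r)\rho(r')\ge\rho(r)P(r')$. Since $W(r)=M(r)+\int_{-\infty}^rP\d\eta$, Tonelli's theorem gives
\begin{equation}\label{eq:three}
\E[W(r^*)]=\int\rho M\d r+\iint_{r<r'}P(r)\rho(r')\d\alpha(r')\d\eta(r)+\iint_{r<r'}P(r)\rho(r')\d\eta(r')\d\eta(r).
\end{equation}

The first term equals $\E[P(r^*)]+\int\rho\,(M-P)\d\eta$, and
\begin{align*}
\E[P(r^*)]&=\int_0^1\big(1-t^5e^{-5\eta\{P>t\}}\big)\d t\\
&=\frac56+\int_0^1t^5\int_{\{P>t\}}5e^{-5z}\d\eta\d t=\frac56+\frac16\int\rho P\d\eta .
\end{align*}

In the second term, fix $r$. For $\alpha$-almost every $r'>r$ we have $P(r')=M(r')>M(r)\ge P(r)$, so $r'\succ r$. The inner integral is therefore at least $\rho(r)\int_{r'>r}P(r')\d\alpha(r')=\rho(r)(1-M(r))$.

In the third term, an unordered pair with $r_1\succ r_2$ contributes either $P(r_1)\rho(r_2)$ or $P(r_2)\rho(r_1)$. Both are at least $P(r_2)\rho(r_2)$. Integrating over $r_1$ shows that this term is at least $\int\rho Pz\d\eta$.

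Thus \eqref{eq:three} is at least $\frac56+\int\rho\big(\frac16P+(M-P)+(1-M)+zP\big)\d\eta$, as claimed.
\end{proof}

The same two measures give an upper bound on each window.

\begin{lemma}\label{lem:window}
For every $0<Q\le1-F(c)$ there is $\ell\in[0,\ln2]$ such that
\[
2\int_{Q/2}^Q(V(y)-c)\d y\le1+\int_{\{z<\ell\}}(2P-e^z)\d\eta .
\]
\end{lemma}
\begin{proof}
The left side is $2\int_JP\d r$, where $J=(\ln(Q/2),\ln Q)\subseteq D$. Let $\ell=\eta(J)$. Across $J$ the function $\ln M$ increases by $\ln2-\ell$, and $M\le1$. Hence \eqref{eq:alpha} gives $\int_JP\d\alpha\le1-e^\ell/2$.

The set $\{z<\ell\}$ has $\eta$-measure $\ell$, and the values of $P$ on it are at least those off it. So $\int_JP\d\eta\le\int_{\{z<\ell\}}P\d\eta$. Add these two bounds and use $e^\ell-1=\int_{\{z<\ell\}}e^z\d\eta$.
\end{proof}

It remains to compare the two integrands. For $z\ge0$ and $p\in[0,1]$ let
\[
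\Delta(z,p)=0.82\,(2p-e^z)-5p^5e^{-5z}\Big(1-\big(\tfrac56-z\big)p\Big),\qquad \Delta^*(z)=\max_{0\le p\le1}\Delta(z,p)^+ .
\]

\begin{lemma}\label{lem:num}
$\int_0^\infty\Delta^*(z)\d z\le1/80$.
\end{lemma}
\begin{proof}
First let $z\ge0.6$. Put $\xi=e^z/p\ge e^{0.6}$, the case $p=0$ being trivial. The function $(2-\xi)\xi^5$ decreases for $\xi\ge5/3$, so
\[
(2p-e^z)\,p^{-5}e^{5z}=p(2-\xi)\xi^5\le(2-e^{0.6})e^3<3.6 .
\]
Also $1-(\frac56-z)p>0.76$. Since $0.82\cdot3.6<5\cdot0.76$, we get $\Delta^*(z)=0$.

Next we bound $\Delta^*$ at six points. For $z\le0.6$, the function $\Delta(z,\cdot)$ is concave for $p\le4/(5-6z)$ and convex afterwards. On the concave part it lies below its tangent at the point $\hat p$ in the table. The convex part meets $[0,1]$ only in the first two columns, where $\Delta(z,1)<0$. This yields the last row. The two rows above it are rounded to four decimals.
\[
\begin{array}{c|cccccc}
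z&0&0.1&0.2&0.3&0.4&0.5\\\hline
\hat p&0.665&0.752&0.8364&0.919&1&1\\
\Delta(z,\hat p)&-0.0193&-0.0001&0.0161&0.0274&0.0333&0.0144\\
\partial_p\Delta(z,\hat p)&0.0022&-0.0002&0.0002&0.0013&0.0160&0.4087\\\hline
\Delta^*(z)\le&0&0.001&0.017&0.028&0.034&0.015
\end{array}
\]

Finally we interpolate. With $u=pe^{-z}$ and $A=(\frac{37}{30}-z)e^z$,
\[
-\partial_z^2\Delta=0.82\,e^z+125\,u^5(1-Au)\le0.82\,e^z+\frac{125\cdot5^5}{6^6A^5}.
\]
On $[0,0.6]$ the quantity $A$ is smallest at an endpoint and exceeds $1.15$, so the right side is less than $1.5+4.2<6$. Thus $\Delta^*(z)+3z^2$ is a maximum of convex functions there, and is convex. On each interval of length $0.1$, the trapezoid rule then underestimates $\int\Delta^*$ by at most $3(0.1)^3/6=0.0005$. Hence
\[
\int_0^{0.6}\Delta^*(z)\d z\le0.1\,(0.001+0.017+0.028+0.034+0.015)+6\cdot0.0005=\tfrac1{80}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
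The integrand in Lemma~\ref{lem:ladder} is nonnegative, so we may restrict that integral to the set $\{z<\ell\}$ of Lemma~\ref{lem:window}. For every window,
\begin{align*}
\SL(c)-0.82\cdot2\int_{Q/2}^Q(V(y)-c)\d y
&\ge\frac56-0.82-\int_{\{z<\ell\}}\Delta(z,P)\d\eta\\
&\ge\frac1{75}-\int_0^\ell\Delta^*(z)\d z>0
\end{align*}
by Lemma~\ref{lem:num}. So $\SL(c)\ge0.82\cdot\SW(c)$ for every $c$. By Remark~\ref{rem:sym}, $\BL(v)\ge0.82\cdot\BW(v)$ for every $v$. Averaging and applying Lemma~\ref{lem:split},
\[
\Lad\ge0.41\big(\E[\SW(c)]+\E[\BW(v)]\big)\ge0.41\cdot\FB.\qedhere
\]
\end{proof}

\section{A Hard Instance for Unrestricted Offers}\label{sec:hard}

Shang and Chen \cite{SC} nest rescaled equal-revenue layers at the low end of the price range. We nest such layers at both ends, choosing the parameters for ease of calculation.

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Fix an integer $m\ge1$ and $0<\varepsilon<1/4$. Let $\theta=1-\varepsilon$ and
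\[
B(\tau)=\min\Big\{2,\frac1{1-\theta\tau}\Big\}\qquad(0\le\tau\le1).
\]
Then $B$ rises from $1$ to $2$, and $(1-\tau)B(\tau)$ strictly decreases from $1$. Put $a_j=\varepsilon^{j+1}$ for $0\le j<m$ and $a_m=0$. Define
\[
\big(\hat G(t),\hat S(t)\big)=
\begin{cases}
\big(B(t),\ B(1-t)\big),&\varepsilon<t<1-\varepsilon,\\[2pt]
\big(2^{-j}B(t/\varepsilon^j),\ \theta\varepsilon^{-j}B(1-t/\varepsilon^j)\big),&a_j<t<\varepsilon^j,\quad1\le j\le m,\\[2pt]
\big(\hat S(1-t),\ \hat G(1-t)\big),&1-\varepsilon<t<1,
\end{cases}
\]
taking right limits at the breakpoints. The function $\hat G$ is nondecreasing, $\hat S$ is nonincreasing, and both have maximum $N=2\theta\varepsilon^{-m}$. Let $F,G$ be the distributions on $[0,1]$ with $G=\hat G/N$ and $1-F=\hat S/N$ on $[0,1)$. Since $c$ is distributed as $1-v$, it suffices to bound $\BP$.

Say that the buyer is in layer $j\in\{0,\dots,m\}$ if $a_j<v\le\varepsilon^j$. We claim that he then offers at most $a_j$. The price $a_j$ is profitable, while prices $t\ge v$ are not. For $a_j\le t<v$ his profit is proportional to
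\[
\frac{v-t}{\varepsilon^j-t}\cdot(\varepsilon^j-t)\hat G(t).
\]
The first factor is nonincreasing in $t$. The second has its unique maximum at $a_j$, because $(1-\tau)B(\tau)$ strictly decreases. When $j=0$ and $t\ge1-\varepsilon$, use instead $(1-t)\hat G(t)\le\theta<(1-\varepsilon)B(\varepsilon)$. This proves the claim.

So a buyer in layer $j$ generates gains-from-trade at most $vG(a_j)\le2^{-j}B(\varepsilon)v/N$. Moreover $N\Pr[v>t,\text{ layer }j]\le\varepsilon^{-j}B(1-t/\varepsilon^j)$ for $0<t<\varepsilon^j$, which gives $N\,\E[v;\text{ layer }j]\le\int_0^1B$. Summing over $j$,
\[
N^2\cdot\BP\le2B(\varepsilon)\int_0^1B(\tau)\d\tau\longrightarrow2(1+\ln2)\qquad(\varepsilon\to0).
\]
On the other hand, $\int_0^1B(\tau)B(1-\tau)\d\tau\to4\ln2$, and hence
\[
N^2\cdot\FB=\int_0^1\hat G\hat S\d t\longrightarrow4\ln2\,\Big(1+2\sum_{j=1}^m2^{-j}\Big).
\]
The last expression tends to $12\ln2$ as $m\to\infty$.
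\end{proof}

\section{The Random-Offerer Mechanism under the MHR Condition}\label{sec:mhr}

In this section offers are unrestricted, and $F,G$ satisfy the hypotheses of Theorem~\ref{thm:mhr}.

\subsection{Preliminaries}
Write $S=1-F$, $h=f/S$ and $k=g/G$. By the first-order conditions, seller-pricing trades exactly when $c\le\varphi(v):=v-1/h(v)$. Buyer-pricing trades exactly when $c\le q(v)$, where $q=q(v)$ solves $v-q=1/k(q)$.

Let $(a,b)$ maximize $(b-a)G(a)S(b)$. Then $0<a<b<1$ and $k(a)=h(b)=1/(b-a)$. The ratio $\RO/\FB$ is unchanged by an increasing affine change of the price axis, and by multiplying either measure by a constant. We therefore normalize to
\[
a=0,\qquad b=1,\qquad G(0)=S(1)=1,
\]
so that the common support now extends beyond $[0,1]$ on both sides. We have $k\le1$ to the right of $0$, $h\le1$ to the left of $1$, and $h\ge1$ to the right of $1$. Consequently $\varphi(v),q(v)\ge0$ for $v\ge1$, and
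\begin{equation}\label{eq:env}
1\le G(t)\le e^t,\qquad1\le S(t)\le e^{1-t}\qquad(0\le t\le1).
\end{equation}
A buyer $v$ who trades only with costs below $\gamma$ misses the surplus
\[
L(v,\gamma)=\int_\gamma^v(v-c)g(c)\d c=\int_\gamma^vG(t)\d t-(v-\gamma)G(\gamma).
\]
We also use the weight $\sigma(t)=(e-1)e^{-t}-1/e$, which is positive and decreasing on $[0,1]$.

\subsection{Proof of Lower Bound}

We bound the missed surplus separately for high values, for low costs, and for pairs inside $[0,1]$.

\begin{lemma}\label{lem:seller}
For $t\ge1$ and $0<m\le1$, we have $L(t,t-m)/m\le L(t,t-1)\le(1-\ln2)G(t)$.
\end{lemma}
\begin{proof}
Since $g=kG$, with $k$ nonincreasing and at most $1$, we have $g(t-s)\le e^{m-s}g(t-m)$ for $0\le s\le m$. Thus $L(t,t-m)\le(e^m-1-m)g(t-m)\le m^2g(t-m)$. This says that $L(t,t-m)/m$ has nonnegative derivative in $m$.

For the second inequality let $\lambda=G(t-1)/G(t)\in[1/e,1]$. From $G(t-1+s)\le G(t)\min\{1,\lambda e^s\}$ for $s\in[0,1]$, we get $L(t,t-1)/G(t)\le2-2\lambda+\ln\lambda\le1-\ln2$.
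\end{proof}

\begin{lemma}\label{lem:buyer}
For every $v\ge1$ in the support,
\[
\Phi:=\int_1^vL(t,t-1)\d t+L(v,q(v))-L(1,0)-\frac2e\int_1^vG(t)\d t\ \le\ \int_0^1\sigma(t)\big(e^t-G(t)\big)\d t .
\]
\end{lemma}
\begin{proof}
Abbreviate $q=q(v)$, $\kappa=k(q)=1/(v-q)\le1$, $\beta=(v-q)G(q)$ and $u=\int_0^qG\ge q$. Put $A=G(q)e^{-\kappa q}\in[1,e^q]$. By log-concavity, $G(t)\le Ae^{\kappa t}$ for all $t$. Integrating gives
\[
\int_q^vG(t)\d t\le\int_q^vAe^{\kappa t}\d t=(e-1)\beta,
\]
which is the estimate behind the one-sided MHR bound of \cite{Fei}.

\emph{Case 1: $q\ge1/4$.} Let $\mu=(e-2)/(e-1)$. The last estimate gives $L(v,q)\le\mu\int_q^vG$. We also have $L(1,0)=\int_0^1G-1$ and $1-\ln2+\mu<2/e$. With Lemma~\ref{lem:seller} these yield
\[
\Phi\le1-\frac1{e-1}\int_0^1G(t)\d t-\mu u\le\frac1{e-1}\int_0^1(e^t-G(t))\d t-\frac\mu4 .
\]
By \eqref{eq:env} it now suffices to check that
\[
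\int_0^1\Big(\frac1{e-1}-\sigma(t)\Big)^+(e^t-1)\d t\le\frac\mu4 .
\]
The integrand vanishes for $t\le0.5927\ldots$, and elementary integration gives $0.0948\ldots$, while $\mu/4=0.1045\ldots$

\emph{Case 2: $q<1/4$.} Let $\tilde G(t)$ equal $G(t)$ for $t\le q$ and $Ae^{\kappa t}$ for $t\ge q$. Define $\tilde g$ and $\tilde L$ accordingly. To the right of $0$ we have $G\le\tilde G$ and $g\le\tilde g\le\tilde G$. For $t\ge1$, integration by parts gives
\[
L(t,t-1)\le\tilde L(t,t-1)=\Big(1-\frac2e\Big)\tilde G(t)+\int_0^1(\tilde G-\tilde g)(t-s)\,(1-2e^{s-1})\d s .
\]
We check that the last integral is nonpositive. Its part over $s>3/4$ clearly is. The rest equals $(1-\kappa)\tilde G(t)\int_0^{3/4}e^{-\kappa s}(1-2e^{s-1})\d s$. The factor $1-2e^{s-1}$ changes sign once, from positive to negative at $s_0=1-\ln2$, so
\[
\int_0^{3/4}e^{-\kappa s}(1-2e^{s-1})\d s\le e^{(1-\kappa)s_0}\int_0^{3/4}\Big(e^{-s}-\frac2e\Big)\d s<0 .
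\]
Hence $L(t,t-1)\le(1-2/e)\tilde G(t)$. Put $Z=\int_1^v\tilde G$. Since $L(v,q)-L(1,0)=\int_1^vG-(\beta-1)-u$,
\[
\Phi\le\Big(2-\frac4e\Big)Z-(\beta-1)-u .
\]

Let $T=u+\int_0^1(e^t-\tilde G(t))\d t$. From $\int_q^v\tilde G=(e-1)\beta$ we get $Z=(e-1)(\beta-1)+T$. Direct integration gives $Z=e\beta-Ae^\kappa/\kappa\le e(\beta-1)$, so $T\le\beta-1$. As $(2-4/e)(e-1)<1$, it follows that $\Phi\le(2e-5)T-u$. With $w=\sigma-(2e-5)$, therefore,
\begin{equation}\label{eq:w}
\int_0^1\sigma(t)(e^t-G(t))\d t-\Phi\ \ge\ \int_0^1w(t)(e^t-\tilde G(t))\d t+(6-2e)q .
\end{equation}

The function $w$ is decreasing, is positive on $[0,1/4]$, and changes sign once. It satisfies
\[
\int_0^1w(t)\,te^t\d t=\frac{9-3e}2-\frac1e>0,\qquad\int_0^1w(t)\,e^t\d t=(e-1)\Big(6-2e-\frac1e\Big)<0.34 .
\]
The ratio $(e^t-e^{\kappa t})/(te^t)$ is nonnegative and nonincreasing. Comparing it with its value at the zero of $w$ gives $\int_0^1w(t)(e^t-e^{\kappa t})\d t\ge0$, and in particular $\int_0^1w(t)e^{\kappa t}\d t<0.34$. Finally $\tilde G(t)\le Ae^{\kappa t}$, with equality wherever $w\le0$. So the right side of \eqref{eq:w} is at least
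\[
\int_0^1w(t)(e^t-Ae^{\kappa t})\d t+0.56\,q\ \ge\ -0.34\,(e^q-1)+0.56\,q\ \ge\ 0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:mhr}]
Let $\Lambda=2\FB-\SP-\BP$ be the total surplus missed by the two pricing mechanisms. We must show that $\Lambda\le\frac2e\FB$.

Consider first the pairs with $v>1$. Since $\d F=hS\d v$ and $1/h\le1$ there, Lemma~\ref{lem:seller} gives
\[
\int_{v>1}L(v,\varphi(v))\d F(v)\le\int_{t>1}S(t)L(t,t-1)\d t=\int_{v>1}\int_1^vL(t,t-1)\d t\d F(v).
\]
By Lemma~\ref{lem:buyer} and $S(1)=1$, these pairs contribute to $\Lambda$ at most
\[
\frac2e\int_{t>1}GS\d t+\int_0^1\Big[G-1+\sigma(t)(e^t-G)\Big]\d t .
\]
The pairs with $c<0$ satisfy the mirror-image bound. The remaining pairs have $0\le c\le v\le1$ and contribute at most $2\int_0^1(G-1)(S-1)\d t$. Adding the three bounds,
\begin{equation}\label{eq:mid}
\Lambda-\frac2e\FB\le\int_0^1\Big[\Big(2-\frac2e\Big)GS-G-S+\sigma(t)(e^t-G)+\sigma(1-t)(e^{1-t}-S)\Big]\d t .
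\end{equation}
By \eqref{eq:env},
\begin{align*}
2(e-GS)&=(e^t-G)(e^{1-t}+S)+(e^{1-t}-S)(e^t+G)\\
&\ge(e^t-G)(e^{1-t}+1)+(e^{1-t}-S)(e^t+1).
\end{align*}
Multiply by $1-1/e$ and use $(1-1/e)(e^{1-t}+1)=1+\sigma(t)$. This shows that the integrand in \eqref{eq:mid} is at most $2(e-1)-e^t-e^{1-t}$, whose integral over $[0,1]$ is zero.
\end{proof}

\subsection{The Matching Upper Bound}
The matching example is Fei's \cite[final remark of Section 3]{Fei}. It consists of distributions in our class whose tails converge to $1-F(t)=e^{-t}$ and $G(t)=e^{t-1}$ on $(0,1)$. In the limit every seller asks for $1$ and every buyer offers $0$. Hence $\FB\to e^{-1}$, while $\SP$ and $\BP$ both tend to $e^{-1}(1-e^{-1})$. This completes the proof of Theorem~\ref{thm:mhr}.

\end{document}
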